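# Lower bounds for max hypergraph cut with limited unbalance, with matching Lasserre rounding on pseudodense hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Max Hypergraph Cut with Limited Unbalance (MHC-LU) asks for a heaviest cut of an $m$-vertex hypergraph whose sides differ in size by at most $\tau m$. Xu, Yu, Zhang and Zhang approximated it within $0.6271$ and asked how much the Lasserre hierarchy could add. We exhibit a function $g(\tau)$ that increases from $g(0)=(3\sqrt5-5)/2\approx0.8541$ to $7/8$, which it reaches at $\tau^*\approx0.1542$, and is constant afterwards. For every rational $\tau$, the ratio $g(\tau)$ cannot be beaten by $\Omega(m)$ levels of the hierarchy. Assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, it cannot be beaten in polynomial time, even if a feasible cut contains almost all the weight. For bisections of hypergraphs with all edges of size at least three, we prove the same with $\sqrt{15}-3\approx0.8730$. Both Lasserre bounds are exact on *pseudodense* hypergraphs, which include those whose clique graph has bounded threshold rank. There a constant level can be rounded to within $\epsilon$ of $g(\tau)$ if the relaxation has value close to the total weight, and to ratio $\sqrt{15}-3-\epsilon$ if all edges have size at least three.

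**Keywords** max hypergraph cut with limited unbalance, hardness of approximation, Lasserre hierarchy, integrality gap, pairwise independence

**MSC(2020)** 68Q17, 68W25, 90C22, 90C27

## 1 Introduction

Let $H=(V,E)$ be a hypergraph with $m$ vertices. Its edges $S$ have at least two vertices and carry nonnegative weights $\omega_S$ of sum $1$. A vector $x\in\{\pm1\}^V$ *cuts* $S$ if it is not constant on $S$. It is *feasible* if $|\sum_i x_i|\le u$, where $0\le u\le m$ is a given integer with the parity of $m$. MHC-LU asks for the largest weight $\mathrm{OPT}$ cut by a feasible vector. We write $\tau=u/m$. The cases $\tau=0$ and $\tau=1$ are Max Hypergraph Bisection and Max Set Splitting.

Xu, Yu, Zhang and Zhang [23] obtained ratios ranging from $0.6271$ at $\tau=0$ to $0.7524$ at $\tau=1$. When all edges have at least three vertices, their ratios range from $0.7042$ to $0.7741$. For that case they added a rotated linear rounding, which puts vertex $i$ on the positive side with probability $(1+\theta\mu_i)/2$, where $\mu_i$ is its bias in the relaxation. They ended by asking what the Lasserre hierarchy can achieve.

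The best hardness factor for MHC-LU that we know of is Håstad's $7/8$ for splitting sets of size four [13]. It applies to every $\tau$, by taking two copies of an instance. Brakensiek, Huang, Potechin and Zwick went below $7/8$ for two problems with negations, assuming the Unique Games Conjecture (UGC) [15]. They obtained $0.8739$ for almost satisfiable MAX NAE-SAT [6] and $0.8734$ for MAX SAT [7].

For graphs, the hierarchy approximates Max Bisection within $0.8776$ [22, 2], and a gap of $11/12$ survives linearly many levels [18]. Cardinality constraints are known to make some binary constraint problems harder [4]. If a graph has few large eigenvalues, the hierarchy gives approximation schemes [5, 11].

For $\tau\in[0,1]$, let $\beta(\tau)$ be the unique root in $[0,2/3)$ of
$$(1+3\tau)\beta^4=(1-\tau)(2-3\beta).\tag{1.1}$$
It decreases with $\tau$, and $\beta(0)=(\sqrt5-1)/2$. Put
$$g(\tau)=\min\{1-\beta(\tau)^4,\ 7/8\},\qquad \tau^*=\frac{15-12\sqrt[4]2}{19-12\sqrt[4]2},\qquad \alpha=\sqrt{15}-3.$$
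Then $\beta(\tau^*)^4=1/8$, so $g$ increases strictly on $[0,\tau^*]$ and equals $7/8$ on $[\tau^*,1]$.

**Table 1** The function $g$, truncated at four decimals

| $\tau$ | 0 | 0.05 | 0.10 | $\ge\tau^*=0.1542\ldots$ |
|---|---|---|---|---|
| $g(\tau)$ | 0.8541 | 0.8610 | 0.8677 | 0.8750 |

Our lower bounds (Theorem 3.3) hold for fixed rational $\tau$, in two senses. They are NP-hardness results under UGC, for which a proof has been announced [20]. They are also unconditional integrality gaps for $\Omega(m)$ Lasserre levels.

- The ratio $g(\tau)$ cannot be beaten, even with edges of size at most five and with optimum (respectively, relaxation value) arbitrarily close to $1$. This improves on $7/8$ for $\tau<\tau^*$.
- For $\tau=0$ and edges of size at least three, the ratio $\alpha$ cannot be beaten.
- For every $\tau$, including Max Set Splitting, the ratio $0.87$ cannot be attained.

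**Table 2** Limits on improving the ratios of [23]

| Setting | Ratio in [23] | Earlier limit | New limit |
|---|---|---|---|
| $\tau=0$ | 0.6271 | 0.875 | $0.8541\ldots$ |
| $\tau=0$, edge sizes $\ge3$ | 0.7042 | 0.875 | $0.8729\ldots$ |
| $\tau=1$ | 0.7524 | 0.875 | $0.87$ |

Our gap instances are pseudodense in the sense of Section 2. On that class the first two Lasserre bounds are exact.

- If the relaxation has value close enough to $1$, a constant level yields a feasible cut of weight $g(\tau)-\epsilon$ (Theorem 6.1). In this setting the unbalance limit causes a loss exactly when $\tau<\tau^*$.
- If all edges have size at least three, a constant level yields ratio $\alpha-\epsilon$, whatever the optimum (Theorem 6.2). The rounding is the rotated linear rounding of [23] with $\theta\approx0.7014$, applied after conditioning.

We do not prove matching algorithms for arbitrary hypergraphs.

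Several ingredients come from earlier work. Gap instances made of a few symmetric families of variables appear in [12, 6, 7], and [6] plays clauses of sizes three and five against each other. Filmus, Schwartz and Smal [9] let two families compete for a cardinality budget, and round by mixing with the uniform solution, in their study of Maximum Coverage. Lower bounds from pairwise independence are due to [3, 17], and conditioning to [5, 11, 22]. Conditioning and approximate independence also appear in recent work on refuting random instances [8]. Our contribution is to find the extremal families for MHC-LU and to prove that they are extremal, over all edge sizes and all biases.

Section 2 describes the relaxation and the algorithm, and Section 3 gives the lower bounds. Sections 4 and 5 bound the contribution of a single edge. Section 6 derives the guarantees. The Appendix proves the lemma that turns our constructions into hard instances.

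## 2 A Lasserre relaxation of MHC-LU

A *level-$t$ solution* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2t$, taken modulo $x_i^2=1$, such that
$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}p^2\ge0\ \ (\deg p\le t),\qquad \tilde{\mathbb E}\Big[p^2\Big(u\pm\sum_i x_i\Big)\Big]\ge0\ \ (\deg p<t).$$
It defines consistent probability distributions on all sets of at most $t$ variables. For $|S|\le t$, let $w_S$ be the probability that $S$ is not cut. For larger edges put $w_S=0$. Let $\mathrm{Las}_t$ be the maximum of $\sum_S\omega_S(1-w_S)$, so that $\mathrm{Las}_t\ge\mathrm{OPT}$. As usual, we ignore the arbitrarily small errors caused by finite precision.

Choose an edge according to its weight, and then an ordered pair of distinct vertices in it uniformly. Let $P_{ij}$ be the probability of the pair $(i,j)$. The matrix $P$ is the *clique graph* of $H$. We call $H$ *$(\gamma,C)$-pseudodense* if there are a probability vector $\pi$ and a real matrix $W$ with
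$$\sum_{i,j}\pi_i\pi_jW_{ij}^2\le C,\qquad \Big|\sum_{i,j}(P_{ij}-\pi_i\pi_jW_{ij})f_if'_j\Big|\le\gamma\quad\text{for all }f,f'\in[-1,1]^V.$$
This is a weak regularity condition of the kind studied in [21], and it concerns pairs only. It holds if the normalized adjacency matrix of the clique graph has at most $C$ eigenvalues of absolute value above $\gamma$. To see this, let $\pi$ be the marginal of $P$ and let $W$ be the kernel formed by those eigenvalues.

For $r\in[-1,1]^k$, let
$$U(r)=\prod_i\frac{1+r_i}2+\prod_i\frac{1-r_i}2=2^{1-k}\sum_{j\text{ even}}e_j(r),$$
where $e_j$ is the $j$-th elementary symmetric polynomial. This is the probability that independent signs with means $r_i$ are all equal.

**Lasserre algorithm for MHC-LU** (with constants $K\ge2$, $T$ and $t=K+T$).

**Step 1.** Compute an optimal level-$t$ solution.

**Step 2.** For each assignment of positive probability to fewer than $T$ variables, condition the solution on it. Let $\mu_i$ be the conditional mean of $x_i$, and perform Steps 3 and 4.

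**Step 3.** Compute from $\mu$ a bounded number of vectors $r\in[-1,1]^V$ with $|\sum_i r_i|\le u$, as specified in Section 6.

**Step 4.** Round each $r$ by Lemma 2.1. Output the best cut found.

Step 4 is the pipage rounding of Ageev and Sviridenko [1].

**Lemma 2.1.** *If $r\in[-1,1]^V$ and $|\sum_i r_i|\le u$, then a feasible cut of weight at least $1-\sum_S\omega_SU(r|_S)$ can be found in polynomial time. In particular, $\mathrm{OPT}\ge1/2$.*

*Proof.* Each $U(r|_S)$ is concave along a line on which $r_i$ increases and $r_j$ decreases at the same rate. So two fractional coordinates can be moved, without loss and with their sum fixed, until one reaches $\pm1$. The objective is affine in a last fractional coordinate. Both roundings of that coordinate are feasible, because $u\equiv m\pmod 2$. The final claim follows from $r=0$. □

**Lemma 2.2.** *Every solution in Step 2 has level at least $K$ and satisfies $|\sum_i\mu_i|\le u$. If $H$ is $(\gamma,C)$-pseudodense, there is a distribution on these solutions with two properties.*

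1. *For $|S|\le K$, the mean of $w_S$ is its value in Step 1.*
2. *For $h>0$, the edges of size at most $K$ containing a pair with $|\mathrm{Cov}(x_i,x_j)|>h$ have expected weight at most $K^2h^{-2}(\sqrt{C/T}+2\gamma)$.*

*Proof.* The indicator of an assignment is its own square, which gives the first statement.

Following [5, 22], repeatedly draw $j$ from $\pi$ and condition on a value of $x_j$ drawn from its current marginal. This preserves the mean of each $w_S$. Write $c_{ij}$ for the current covariances. One step raises the mean of $\mu_i^2$ by $c_{ij}^2/\mathrm{Var}(x_j)\ge c_{ij}^2$, read as $0$ when $x_j$ is constant. Since $\sum_i\pi_i\mu_i^2\in[0,1]$, after some fixed number of steps less than $T$ we have $\mathbb E\sum\pi_i\pi_jc_{ij}^2\le1/T$. By Cauchy–Schwarz and $|c_{ij}|\le1$,
$$\mathbb E\sum\pi_i\pi_jW_{ij}c_{ij}^2\le\sqrt{C/T}.$$

The matrix $(c_{ij}^2)$ is a Gram matrix of vectors of norm at most $1$. Grothendieck's inequality, whose constant is less than $2$, therefore gives $|\sum(P_{ij}-\pi_i\pi_jW_{ij})c_{ij}^2|\le2\gamma$. Hence $\mathbb E\sum P_{ij}c_{ij}^2\le\sqrt{C/T}+2\gamma$. An edge $S$ counted in property 2 contributes at least $\omega_Sh^2/K^2$ to this sum. □

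## 3 Lower bounds for MHC-LU

A *template* has at most three classes. Class $a$ has a rational mass $m_a>0$ and a rational bias $b_a\in[-1,1]$, with $\sum m_a=1$. It is *solid* if $|b_a|=1$ and *mixed* otherwise. The template also has finitely many edge types, with rational weights of sum $1$. Each type is a list of classes and is of one of two kinds.

- A *product type* is any list of at least two classes.
- A *core type* lists one mixed class $B$ exactly $k\ge3$ times, possibly together with one solid class. There must exist pairwise independent signs $X_1,\dots,X_k$ of mean $b_B$ which, together with the sign of the solid class if present, are never all equal.

Each mixed class belongs to exactly one core type.

Given numbers $r_a\in[-1,1]$, let $F(r)$ be the weighted average of $1-U$ over the types, where each occurrence of class $a$ is given the value $r_a$. Define
$$\mathrm{no}=\max\Big\{F(r):\Big|\sum_a m_ar_a\Big|\le\tau\Big\}.$$
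Let $\mathrm{yes}$ be the same average at $r=b$, except that every core type counts as $1$.

**Lemma 3.1.** *Let $\tau\in[0,1]$ be rational, let a template satisfy $|\sum_a m_ab_a|\le\tau$, and let $\epsilon>0$. The following hold for instances with $u=\tau m$ whose edge sizes are the lengths of the types.*

1. *Under UGC, it is NP-hard to distinguish $\mathrm{OPT}\ge\mathrm{yes}-\epsilon$ from $\mathrm{OPT}\le\mathrm{no}+\epsilon$.*
2. *For every $\gamma>0$, there are $\zeta>0$ and arbitrarily large $(\gamma,9)$-pseudodense instances with $\mathrm{Las}_{\lfloor\zeta m\rfloor}\ge\mathrm{yes}-\epsilon$ and $\mathrm{OPT}\le\mathrm{no}+\epsilon$. If $\mathrm{yes}=1$, then $\mathrm{Las}_{\lfloor\zeta m\rfloor}=1$.*

The proof is in the Appendix. The next lemma supplies core types.

**Lemma 3.2.** *If $b$ is rational and $b^2\le1-4/k$, there are $k$ pairwise independent signs of mean $b$ that are never all equal.*

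*Proof.* Put $x=(1+b)/2$, $M=kx$ and $v=kx(1-x)\ge1$. The convex hull of the points $(j,j^2)$, $1\le j\le k-1$, contains $(M,M^2+v)$, because
$$\tfrac14\le v\le kv-(k-1)=(M-1)(k-1-M).$$
So some random variable $N\in\{1,\dots,k-1\}$ has mean $M$ and variance $v$. Make a uniformly random set of $N$ signs positive. Since $\mathbb EN(N-1)=k(k-1)x^2$, the signs are pairwise independent. □

**Theorem 3.3.** *Let $\tau\in[0,1]$ be rational. Both conclusions of Lemma 3.1 hold, for every $\epsilon>0$, in each of the following cases:*

*(a) edges of size at most five, with $\mathrm{yes}=1$ and $\mathrm{no}=g(\tau)$;*

*(b) $\tau=0$ and edges of sizes three and five, with $\mathrm{yes}=1$ and $\mathrm{no}=\alpha$;*

*(c) edges of sizes two and eight, with absolute constants satisfying $\mathrm{no}<0.87\cdot\mathrm{yes}$.*

*Proof.* We compute with limits of templates, in which a mass may be zero and other parameters may be irrational. The passage to actual templates is made at the end.

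(a) For $\tau\ge\tau^*$, use one class of bias $0$ and a core type with $k=4$. The uncut weight is $y^4+(1-y)^4\ge1/8$, where $y$ is the positive fraction. This recovers the known constant $7/8$.

For $\tau<\tau^*$, use the following classes, whose average bias is $\tau$.

| Class | $A$ | $Z$ | $B$ |
|---|---|---|---|
| Bias | $1$ | $-1$ | $-1/3$ |
| Mass | $(1+3\tau)/4$ | $0$ | $3(1-\tau)/4$ |

Put $\kappa=(1+3\tau)/(1-\tau)$ and $\beta=\beta(\tau)$, so that $\kappa\beta^4+3\beta=2$. Take the product type $AZ$ and the core type $BBBBZ$, with weights in the ratio $4\kappa\beta^3:3$. For the core type, make all four signs positive with probability $1/9$, and otherwise make one uniformly chosen sign positive. Each sign is then positive with probability $1/3$ and each pair with probability $1/9$. Thus $\mathrm{yes}=1$.

The function $F$ is affine in $r_Z$, which is unconstrained, and the problem is invariant under $r\mapsto-r$. So we may assume $r_Z=-1$. Let $p$ and $s$ be the negative fractions of $A$ and $B$. At least a $(1-\tau)/2$ fraction of the mass is negative, which means $\kappa p+3s\ge2$. Using the tangent to $s^4$ at $\beta$,
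$$4\kappa\beta^3p+3s^4\ \ge\ 3\beta^4+4\beta^3(\kappa p+3s-3\beta)\ \ge\ (3+4\kappa\beta^3)\beta^4.$$
The normalized uncut weight is therefore at least $\beta^4$.

(b) Let $b=1/\sqrt5$. Take classes $A,Z,B$ with biases $1,-1,-b$ and masses $b/(1+b),\,0,\,1/(1+b)$. Use the product type $ZZA$ and the core type $BBBBB$ from Lemma 3.2. Then $\mathrm{yes}=1$.

Balance forces $r_B=-br_A$. With $\sigma=r_A^2$, the uncut probabilities of the two types are
$$\frac{1+r_Z^2+2r_Zr_A}4\ge\frac{1-\sigma}4\qquad\text{and}\qquad\frac{1+2\sigma+\sigma^2/5}{16}.$$
Both functions of $\sigma$ equal $4-\sqrt{15}=1-\alpha$ at $\sigma_0=4\sqrt{15}-15$. Both are convex, and their slopes at $\sigma_0$ have opposite signs. Choose the weights so that the slopes cancel. The weighted average is then at least $1-\alpha$ for every $\sigma$.

(c) Take classes $B^+,B^-$ of mass $1/2$ and biases $\pm1/\sqrt2$. Give each a core type with $k=8$ and unnormalized weight $1/2$. Let
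$$\psi(M)=(1+28M+70M^2+28M^3+M^4)/128,$$
which is convex for $M\ge0$. Give the product type $B^+B^-$ weight $2d$, where $d=\psi'(0.3)\in(0.6067,0.6068)$. Before normalization, $\mathrm{yes}=1+1.5d$.

If $M$ is the average of the squares of the two class means, then, again before normalization,
$$F\le d(1+M)+1-\psi(M)\le1+1.3d-\psi(0.3).$$
Since $\psi(0.3)>0.1286$, the ratio is less than $0.8693$.

It remains to perturb these limits. In (b) and (c), replace the irrational biases by rationals of slightly smaller absolute value, keeping the stated formulas for the masses. In (a) and (b), give $Z$ a small rational mass $\eta$, add $\eta(1+\tau)/(1-\tau)$ to the mass of $A$, and rescale. This preserves the average bias. Finally, approximate the type weights by rationals.

In (a) and (b), $\mathrm{yes}$ remains $1$, and in (c) it converges. By compactness of the range of $r$, the upper limit of $\mathrm{no}$ is at most the bound computed above. Lemma 3.1 now applies. □

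## 4 Bound on the contribution of an edge that is always cut

In this section and the next, $X_1,\dots,X_k$ are pairwise independent signs. We write $\mu_i=\mathbb EX_i$ and $x_i=(1+\mu_i)/2$, and we let $w$ be the probability that all the signs are equal.

Condition on $X_1=-1$ and apply the union bound to the other signs. This gives a special case of Hunter's inequality [14]:
$$\Pr[\text{all }X_i=-1]\ \ge\ (1-x_1)\Big(1-\sum_{i\ge2}x_i\Big).\tag{4.1}$$
For $k=4$, we have $(X_1+X_2)(X_3+X_4)\le0$ unless all four signs are equal. Hence
$$(\mu_1+\mu_2)(\mu_3+\mu_4)\le4w,\tag{4.2}$$
and likewise for the other two pairings.

**Lemma 4.1.** *If $r\in[-1,1]^4$ satisfies (4.2) for all three pairings, with some $w\ge0$, then $e_2(r)\le6w$ and $e_2(r)+e_4(r)\le7w$.*

*Proof.* The three products sum to $2e_2$, which gives the first bound. It also gives the second if $e_4\le0$. If all entries have the same sign, then $e_4\le e_2/6\le w$. Otherwise $r$ is a permutation of $(a,b,-d,-f)$ with $a,b,d,f>0$, and
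$$e_2=(a-d)(b-f)-ad-bf\le(a-d)(b-f)-2e_4.\tag{4.3}$$
The right side is at most $4w-2e_4$. □

Fix $\tau\in[0,1]$, and put
$$\beta=\beta(\min\{\tau,\tau^*\}),\qquad \lambda=\beta^4=1-g(\tau),\qquad c=\tfrac32(\beta-\lambda),\qquad \delta=1-2\lambda-c,\qquad L=\lambda+c.$$
Here $2^{-3/4}\le\beta\le(\sqrt5-1)/2$. On this interval $\lambda\ge1/8$, $0.704<c<0.709$ and $0\le\delta<0.046$. Equation (1.1) gives
$$\delta=(1-c)\min\{\tau,\tau^*\}.\tag{4.4}$$

**Lemma 4.2.** *Let $s_n=L-c/(n-1)$. Then $s_n^n\le\lambda$ for $n\ge4$, and $s_n^n+(1-s_n)^n\le\lambda$ for $n\ge5$.*

*Proof.* We have $s_4=\beta$ and $s:=s_5=(9\beta-\beta^4)/8\in(0.65,0.68)$. Regard $G=\beta^4-s^5-(1-s)^5$ as a function of $\beta$. Since $s'>1$ and $s''=-\frac32\beta^2$,
$$G''\le12\beta^2-20\big(s^3+(1-s)^3\big)+\tfrac{15}2\beta^2s^4<4.6-6.3+0.7<0.$$
At the left endpoint, $\beta^4=0.125$ and $s^5+(1-s)^5<0.12402$. At the right endpoint, $\beta^4>0.14589$ and $s^5+(1-s)^5<0.14579$. So $G>0$ throughout.

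Both $z\log(L-c/z)$ and $\log(L-c/z)$ are concave for $z\ge3$. Hence $s_n^n$ is log-concave in $n$. As $s_5^5<\lambda=s_4^4$, it decreases for $n\ge4$. The sequence $(1-s_n)^n$ also decreases, because $s_n$ increases. □

Define the soft threshold
$$R(\mu)=\operatorname{sign}(\mu)\max\{c|\mu|-\delta,\ 0\}.$$
Call a pair $(a,a')$ *admissible* if both entries lie in $[1-2\lambda,1]$ and at least one equals $1$.

**Theorem 4.3.** *Suppose that $w=0$ and that $(a,a')$ is admissible. Put $r_i=a$ if $\mu_i=1$, $r_i=-a'$ if $\mu_i=-1$, and $r_i=R(\mu_i)$ otherwise. Then $U(r)\le\lambda$.*

*Proof.* Call $i$ *pinned* if $|\mu_i|=1$ and *free* otherwise. If pinned indices of both signs occur, then $U(r)\le(1-aa')/2\le\lambda$. By symmetry, we may therefore assume that no index has $\mu_i=1$.

Some free sign is then positive with probability $1$. Order the $n$ free indices so that $x_1\ge\dots\ge x_n$. By (4.1),
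$$x_2+\dots+x_n\ge1,\quad\text{and in particular } n\ge3.\tag{4.5}$$

A free index is rounded to $-1$ with probability $p(x_i)$, where $p(x)=(1-R(2x-1))/2$. The function $p$ is nonincreasing and satisfies $p(1-x)=1-p(x)$. Put $x_0=\frac12-\frac\delta{2c}>\frac49$. Then $p=L-c\varphi$, where
$$\varphi(x)=\begin{cases}x,&x\le x_0,\\ x_0,&x_0\le x\le1-x_0,\\ x-(1-2x_0),&x\ge1-x_0.\end{cases}$$

We claim that $\sum_{i\le n}\varphi(x_i)\ge n/(n-1)$ when $n\ge4$.

- If $x_2\le x_0$, the terms with $i\ge2$ sum to at least $1$, and $\varphi(x_1)\ge x_2\ge1/(n-1)$.
- If $x_3>x_0$, the sum is at least $3x_0>4/3$.
- If $x_2>x_0\ge x_3$, the terms with $i\ge2$ sum to at least $1-(1-2x_0)$, and $\varphi(x_1)\ge x_0$. The sum is again at least $3x_0$.

This proves the claim, and hence
$$\frac1n\sum_{i\le n}p(x_i)\le s_n\qquad(n\ge4).\tag{4.6}$$

Let $Q=\prod_{i\le n}p(x_i)$ and $Q'=\prod_{i\le n}(1-p(x_i))$. For $n\ge4$, the AM–GM inequality and Lemma 4.2 give $Q\le\lambda$. For $n=3$, (4.5) gives $x_2\ge1/2$ and $x_3\ge1-x_2$. Then $Q\le p(x_2)^2(1-p(x_2))\le1/8\le\lambda$ as well.

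**Case 1. Some index is pinned.** It is rounded to $+1$ with probability at most $\lambda$. If $Q'\le Q$, then $U(r)\le Q\le\lambda$. Otherwise $U(r)\le(1-\lambda)Q+\lambda Q'$.

By AM–GM, $Q^{1/n}+Q'^{1/n}\le1$, and hence $Q^{1/3}+Q'^{1/3}\le1$. With $v=Q^{1/3}\le1/2$, convexity in $v$ gives
$$U(r)\le(1-\lambda)v^3+\lambda(1-v)^3\le\max\{\lambda,1/8\}=\lambda.$$

**Case 2. No index is pinned.** The case $n=3$ is impossible. Indeed, for three pairwise independent signs, $w=(1+e_2(\mu))/4=U(\mu)$, and this is positive.

Let $n=4$. Since $R$ is odd and nondecreasing, $r_i+r_j$ is zero or has the sign of $\mu_i+\mu_j$. So $r$ inherits (4.2) with $w=0$, and Lemma 4.1 gives $U(r)\le1/8$.

Let $n\ge5$. Apply (4.6) both to the signs and to their negatives. The average $v$ of the $p(x_i)$ then lies in $[1-s_n,s_n]$. By AM–GM and Lemma 4.2,
$$U(r)\le v^n+(1-v)^n\le s_n^n+(1-s_n)^n\le\lambda.\qquad\square$$

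## 5 Bound on the contribution of an edge with at least three vertices

Let $\theta=\sqrt{4\sqrt{15}-15}=0.70137\ldots$. As in the proof of Theorem 3.3(b),
$$1-\alpha=\frac{1-\theta^2}4=\frac{1+2\theta^2+\theta^4/5}{16}=0.12701\ldots.\tag{5.1}$$

**Theorem 5.1.** *For pairwise independent signs with $k\ge3$, we have $U(\theta\mu)\le1-\alpha+\alpha w$.*

*Proof.* Write $U=U(\theta\mu)$ and $e_j=e_j(\mu)$.

**Case $k=3$.** Here $w=(1+e_2)/4$, so $U=(1-\theta^2)/4+\theta^2w$. Use (5.1) and $\theta^2<\alpha$.

**Case $k=4$.** By (4.2) and Lemma 4.1,
$$8U=1+\theta^2\big((1-\theta^2)e_2+\theta^2(e_2+e_4)\big)\le1+7\theta^2w,$$
which suffices.

**Case $k=5$.** The quantity $e_2(X)$ is at most $2$ unless the signs are all equal, when it is $10$. Hence $e_2/10\le\rho:=(1+4w)/5$.

Let $\nu_1,\dots,\nu_4\in[-1,1]$ be the roots of the derivative of $\prod_i(z-\mu_i)$. Then $A:=e_2(\nu)/6=e_2/10$ and $B:=e_4(\nu)=e_4/5$, so
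$$16U=1+10\theta^2A+5\theta^4B.$$

Suppose that $B\le0$ or that the $\nu_i$ all have the same sign. In the latter case $A\ge0$ and $B\le A^2$ by AM–GM. In both cases $16U\le1+10\theta^2\rho+5\theta^4\rho^2$. This bound is convex in $w$, equals $16(1-\alpha)$ at $w=0$, and is at most $16$ at $w=1$. The claim follows.

Otherwise two of the $\nu_i$ are positive and two are negative, and (4.3) gives $6A\le1-2B$. Then $10A+5\theta^2B\le5/3$, so $16U\le1+2\theta^2<16(1-\alpha)$.

**Case $k\ge6$.** By symmetry, assume $\sigma:=\sum_i x_i\le k/2$. Let $x_1$ be the largest of the $x_i$, and put $\ell=(1+\theta)/2$. By AM–GM,
$$U\le\Psi(\sigma):=(\ell-\theta\sigma/k)^k+(1-\ell+\theta\sigma/k)^k.$$
On $[0,k/2]$, the function $\Psi$ decreases, with slope at least $-\theta\ell^5>-0.32$.

Put $\sigma^*=(k-1)/(k-2)\le5/4$. Then $\Psi(\sigma^*)<0.124$ for $k=6$ and $\Psi(\sigma^*)<0.112$ for $k=7$. For $k\ge8$,
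$$\Psi(\sigma^*)\le\ell^8\exp(-\theta/\ell)+2^{-8}<0.125.$$
So $\Psi(\sigma^*)<1-\alpha$ in all cases, and we are done if $\sigma\ge\sigma^*$. Otherwise let $\Delta=\sigma^*-\sigma>0$, so that
$$U\le1-\alpha+0.32\Delta.\tag{5.2}$$
We distinguish three ranges of $x_1$, using $\frac38\alpha>0.32$ in each.

First let $x_1\le1/(k-2)$. If $N$ is the number of positive signs, then
$$(k-1)(1-w)\le\mathbb EN(k-N)=(k-1)\sigma-\sigma^2+\sum_i x_i^2\le\sigma\Big(k-1+\frac1{k-2}-\sigma\Big).$$
This rearranges to $(k-1)w\ge\Delta(k-2-\sigma)$. Hence $w\ge\Delta/2$, and (5.2) suffices.

In the other two ranges, we use (4.1) in the form
$$w\ge(1-x_1)\Big(\Delta+x_1-\frac1{k-2}\Big).$$
If $1/(k-2)<x_1\le5/8$, this gives $w\ge\frac38\Delta$, and (5.2) again suffices.

If $x_1>5/8$, it gives $w\ge\frac38(1-x_1)$. Raising $x_1$ to $1$ lowers $U$ by at most $\theta\ell^5(1-x_1)\le\alpha w$. The other $x_i$ have average below $1/2$. So the value of $U$ after this change is at most $(1-\ell)\ell^5+\ell/32<0.1<1-\alpha$. □

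## 6 The quality of the Lasserre algorithm

**Theorem 6.1.** *For every $\epsilon>0$ and $C\ge1$, there are $\gamma>0$ and $t$ with the following property. On every $(\gamma,C)$-pseudodense instance with $\mathrm{Las}_t\ge1-\gamma$, the algorithm finds in polynomial time a feasible cut of weight at least $g(u/m)-\epsilon$. In particular, it does so on every such hypergraph with $\mathrm{OPT}\ge1-\gamma$.*

*Proof.* We assume that $\epsilon$ is small and prove the bound with $7\epsilon$ in place of $\epsilon$. Choose $K$ with $2(1-\epsilon/2)^K\le1/8$.

*A robust form of Theorem 4.3.* For every $h>0$ there is $h'\in(0,h)$ with the following property. Consider at most $K$ signs with $w\le h'$ and with all covariances between distinct signs at most $h'$ in absolute value. Suppose that no $1-|\mu_i|$ lies in $(h',h]$. Define $r$ as in Theorem 4.3, treating $i$ as pinned, with the sign of $\mu_i$, when $1-|\mu_i|\le h'$. Then $U(r)\le\lambda+\epsilon$, for all $\tau$ and all admissible pairs.

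If not, take counterexamples with $h'\to0$. Pass to a subsequence on which the number of signs and the pinned pattern are fixed, and the distributions and parameters converge. The limit is pairwise independent with $w=0$. Its pinned signs are constant, and its other means satisfy $|\mu_i|\le1-h$. This contradicts Theorem 4.3.

*Choice of a solution.* Put $J=\lceil K/\epsilon\rceil$ and $h_0=\epsilon$, and let $h_{j+1}$ be the number $h'$ belonging to $h_j$. Call an edge of size at most $K$ *bad* if $w_S>h_J$ or if it contains a pair with covariance above $h_J$ in absolute value. By Lemma 2.2 and Markov's inequality, the bad edges have expected weight at most
$$\gamma/h_J+K^2h_J^{-2}\big(\sqrt{C/T}+2\gamma\big).$$
Choose $T$ and $\gamma$ so that this is at most $\epsilon$. Fix a solution from Step 2 whose bad edges have weight at most $\epsilon$.

An edge of size at most $K$ is *ambiguous for $j$* if one of its vertices has $1-|\mu_i|\in(h_{j+1},h_j]$. This happens for at most $K$ values of $j$. So for some $j<J$ the ambiguous edges have weight at most $\epsilon$. Step 3 tries every $j<J$, and we analyze this one.

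*Balancing.* Pin the vertices with $1-|\mu_i|\le h_{j+1}$, and define $r$ as in Theorem 4.3. Move $(a,a')$ along the admissible path
$$(1-2\lambda,\,1)\ \to\ (1,1)\ \to\ (1,\,1-2\lambda).$$
We have $|R(\mu)-c\mu|\le\delta$ and $1-2\lambda=c+\delta$. So at the start of the path, $r_i\le c\mu_i+\delta+\epsilon$ for every $i$. By (4.4), the average $\bar r$ is then at most $c\tau+\delta+\epsilon\le\tau+\epsilon$. Symmetrically, $\bar r\ge-\tau-\epsilon$ at the end. Since $\bar r$ is piecewise linear along the path, we can find a point with $|\bar r|\le\tau+\epsilon$.

Now view $r$ as a product distribution and modify it twice. First, if $\bar r>\tau$, reset each vertex to $-1$ independently with probability $(\bar r-\tau)/(1+\bar r)\le\epsilon$. Proceed symmetrically if $\bar r<-\tau$. Second, replace each sign by a uniform sign independently with probability $\epsilon$. The resulting means have average in $[-\tau,\tau]$, and Step 3 passes them to Step 4.

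*The value.* An edge of size above $K$ is now uncut with probability at most $1/8\le\lambda$. Consider a smaller edge that is neither bad nor ambiguous. Before the modifications, it is cut with probability at least $1-\lambda-\epsilon$. If it is cut, fix two of its vertices on opposite sides. Both are left unchanged with probability at least $1-4\epsilon$. Lemma 2.1 therefore gives a feasible cut of weight at least $1-\lambda-7\epsilon$. □

**Theorem 6.2.** *For every $\epsilon>0$ and $C\ge1$, there are $\gamma>0$ and $t$ with the following property. On every $(\gamma,C)$-pseudodense instance whose edges all have at least three vertices, the algorithm with $r=\theta\mu$ finds in polynomial time a feasible cut of weight at least $(\alpha-\epsilon)\mathrm{Las}_t$.*

*Proof.* The vector $r$ satisfies $|\sum_i r_i|\le u$. Choose $K$ with $2((1+\theta)/2)^K\le1-\alpha$. Edges of size above $K$ are then cut with probability at least $\alpha$.

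By Theorem 5.1 and compactness, there is $h>0$ with the following property. Every edge of size at most $K$ whose covariances are at most $h$ in absolute value satisfies
$$1-U(r|_S)\ge\alpha(1-w_S)-\epsilon/4.$$
By Lemma 2.2, we can choose $T$ and $\gamma$ so that the other edges of size at most $K$ have expected weight at most $\epsilon/4$. Averaging over the solutions of Step 2 and applying Lemma 2.1 gives a cut of weight at least $\alpha\,\mathrm{Las}_t-\epsilon/2$. Finally, $\mathrm{Las}_t\ge1/2$. □

For $C\ge9$, Theorem 3.3 shows that these guarantees are optimal relative to the relaxation, at every level up to a linear one. The constant $g(\tau)$ cannot be increased for any rational $\tau$, and $\alpha$ cannot be increased for $\tau=0$. Part (c) also shows that the hypothesis $\mathrm{Las}_t\ge1-\gamma$ cannot simply be dropped to obtain ratio $g(\tau)$ for all $\tau$.

Two questions remain. The instances in our reduction from Unique Games are not claimed to be pseudodense, and we do not know whether the problem restricted to that class is NP-hard beyond these constants. Nor do we know whether $(3\sqrt5-5)/2$ can be attained on arbitrary hypergraphs that have a bisection cutting almost all the weight.

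## A Appendix: Proof of Lemma 3.1

Both constructions give class $a$ exactly $m_am$ vertices. We take $m$ large and sufficiently divisible, so that $m$ and $u=\tau m$ are even integers.

An edge of a product type is sampled by choosing its vertices independently and uniformly from the listed classes. The solid vertex of a core type, if there is one, is also chosen independently and uniformly. Tuples with repeated vertices are discarded and the weights are renormalized. This changes all values by $o(1)$ as the classes grow. Below, $\eta>0$ is small compared with $\epsilon$ and, in part 2, with $\gamma$.

For a mixed class $B$, choose $q$ and $D\subset\mathbb Z_q$ with $|D|/q=(1+b_B)/2$. Let $\chi=1$ on $D$ and $\chi=-1$ elsewhere. Sample the signs $X_1,\dots,X_k$ of its core type, and replace each $X_i$ independently by a uniform element of $\chi^{-1}(X_i)$. This gives a distribution $\nu$ on $\mathbb Z_q^k$ in which every pair of coordinates is uniform. We may take its probabilities rational.

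For soundness, it suffices in both parts to prove the following. *If a cut makes a fraction $y$ of $B$ positive, then the $k$ core vertices are all positive with probability at least $y^k-2\eta$, and all negative with probability at least $(1-y)^k-2\eta$.* A feasible cut with class means $r$ then has weight at most $F(r)+O(\eta)+o(1)\le\mathrm{no}+\epsilon$.

**Part 1.** We follow the reductions of [16, 3]. UGC asserts that for every $\xi>0$ there is a number $N$ of labels for which the following is NP-hard. The input is a bipartite graph in which each edge $(v,v')$ carries a permutation $\pi_{vv'}$ of $[N]$. One must distinguish whether some labeling $l$ satisfies $\pi_{vv'}(l(v'))=l(v)$ on a $1-\xi$ fraction of the edges, or no labeling does so on more than a $\xi$ fraction.

Let $\nu'$ be the mixture of $\nu$ and the uniform distribution, with weights $1-\eta$ and $\eta$. We use the following theorem of Mossel [19], in the form given in [3, Theorem 2.5].

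> Suppose that $\nu'$ is pairwise uniform on $\mathbb Z_q^k$ and has full support. For every $\eta>0$ there are $d,\sigma>0$, independent of $N$, with the following property. Let $z^1,\dots,z^k\in\mathbb Z_q^N$ have independent columns drawn from $\nu'$. If all degree-$d$ influences of $f:\mathbb Z_q^N\to[0,1]$ are less than $\sigma$, then $|\mathbb E\prod_i f(z^i)-(\mathbb Ef)^k|\le\eta$.

The class $B$ consists of copies of the pairs $(v',z)$, where $v'$ is a right vertex and $z\in\mathbb Z_q^N$. The number of copies is proportional to the degree of $v'$.

To sample a core tuple, choose a left vertex $v$ proportionally to its degree, and choose independent uniform neighbors $v'_1,\dots,v'_k$. Draw $z^1,\dots,z^k$ as above, and take a uniform copy of each $(v'_i,z^i\circ\pi_{vv'_i})$. The construction has polynomial size.

Given a good labeling, assign $(v',z)$ the sign $\chi(z_{l(v')})$, and give each solid class its own sign. Every class then has mean exactly $b_a$, so the cut is feasible. Each core type is cut with probability at least $1-k\xi-\eta$. The cut therefore has weight at least $\mathrm{yes}-\epsilon$ when $\xi$ and $\eta$ are small.

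Now suppose that no labeling satisfies more than a $\xi$ fraction, and consider any cut. Let $f_{v'}(z)$ be the positive fraction of the copies of $(v',z)$. Put $f_v(z)=\mathbb E_{v'\sim v}f_{v'}(z\circ\pi_{vv'})$.

Suppose that, with probability at least $\eta$ over $v$, some coordinate $j$ has degree-$d$ influence at least $\sigma$ on $f_v$. Label such a vertex $v$ by $j$. By convexity of influences, at least a $\sigma/2$ fraction of its neighbors have influence at least $\sigma/2$ at $\pi_{vv'}^{-1}(j)$. Each right vertex has at most $2d/\sigma$ coordinates of this influence, and we label it by a random one. In expectation, this satisfies at least an $\eta\sigma^2/(4d)$ fraction of the edges. That is impossible for small $\xi$.

Mossel's theorem thus applies to $f_v$ and $1-f_v$, except with probability $\eta$. The core vertices are all positive with probability
$$\mathbb E_v\,\mathbb E\prod_i f_v(z^i)\ \ge\ \mathbb E_v(\mathbb Ef_v)^k-2\eta\ \ge\ y^k-2\eta,$$
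by Jensen's inequality. The negative case is the same.

**Part 2.** We use the theorem of Kothari, Mori, O'Donnell and Witmer [17, Theorem 1.2 and Section 2], which extends Grigoriev's bound for parity [10].

> Fix a pairwise uniform distribution $\nu$ on $\mathbb Z_q^k$ and a constant $\Delta$. On variables $z_1,\dots,z_n\in\mathbb Z_q$, choose $\Delta n$ independent constraints $(z_{i_1}+a_1,\dots,z_{i_k}+a_k)\in\operatorname{supp}\nu$, with uniformly random distinct indices and uniformly random shifts. For large $n$, with probability at least $0.9$, there is a pseudoexpectation of degree $\Omega(n)$ in the indicators $\mathbf 1[z_i=a]$ that satisfies all the constraints.

Let $B=[n]\times\mathbb Z_q$. Each constraint gives the core tuple $((i_1,a_1),\dots,(i_k,a_k))$, and these tuples receive equal weights. Substitute $x_{(i,a)}=\chi(z_i+a)$, which is linear in the indicators. Use independent instances, and the product pseudoexpectation, for different mixed classes. Fix the solid classes to their signs.

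The identity $\sum_a\chi(z_i+a)=qb_B$ holds for every $i$. So the mean of every class is identically its bias, and the balance constraints hold. We obtain a solution of level $\Omega(m)$.

In this solution every core edge is cut with probability $1$. The value of a product type is determined, up to $o(1)$, by the class means. The total value is therefore $\mathrm{yes}-o(1)$. If $\mathrm{yes}=1$, every product type of positive weight contains solid classes of both signs, and the value is exactly $1$.

Each random tuple is within total variation distance $O(1/n)$ of the uniform distribution on $B^k$. Take $\Delta$ large in terms of $q$, $k$ and $\eta$. Hoeffding's inequality and a union bound over $2^{O(qn)}$ choices show that, with probability $1-o(1)$, the following both hold.

- For every $Y\subseteq B$, the fraction of tuples contained in $Y$ is within $\eta$ of $(|Y|/|B|)^k$.
- For all $f,f':B\to\{\pm1\}$ and any two distinct positions $s,s'$, the average of $f(v_s)f'(v_{s'})$ over the tuples $(v_1,\dots,v_k)$ is within $\eta$ of $\mathbb Ef\,\mathbb Ef'$.

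Fix an outcome with these properties for which the pseudoexpectation exists. The first property gives soundness.

For pseudodensity, let $n_0\le3$ be the number of classes. Let $\pi$ give each class weight $1/n_0$, spread uniformly over its vertices. Let $\bar P_{ab}$ be the total $P$-weight of pairs from classes $a$ and $b$, and put $W_{ij}=n_0^2\bar P_{ab}$ on these pairs. Then
$$\sum_{i,j}\pi_i\pi_jW_{ij}^2=n_0^2\sum_{a,b}\bar P_{ab}^2\le9.$$
The second property extends to $[-1,1]$-valued functions by bilinearity. Taking $f'=1$, it also controls the pairs formed by a core vertex and a solid vertex. All remaining pairs come from product types, and are uniform on their classes up to $o(1)$. The error in the definition of pseudodensity is therefore at most $\eta+o(1)\le\gamma$. □
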